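# Locating a semi-obnoxious facility with ellipsoidal coverage: how far enumeration can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plastria, Gordillo and Carrizosa maximize the quadratic margin between a ball covering $n$ demand points and a concentric ball avoiding $m$ repelling regions, and suggest extending their model to ellipsoids and to higher dimensions. We study this extension in fixed dimension $d$, taking the shape matrix of the ellipsoids as a decision variable of determinant one. For repelling simplices, enumeration decides in $O((n+m)^{(d^2+3d+2)/2})$ operations whether a given margin can be reached. We prove that for $d\ge3$, under the Strong Exponential Time Hypothesis, no algorithm has an exponent below $\max\{\lfloor d^2/4\rfloor,(d^2-5d+2)/2\}$, even for one demand point. The same bound holds for the largest empty ellipsoid among simplices. For repelling points and a finite positive optimum, half the enumeration exponent suffices. Unconditionally, we construct instances whose optimal set has $\Omega(m^{d(d-1)/2})$ connected components.

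*Keywords:* Continuous location; Semi-obnoxious facility; Margin maximization; Empty ellipsoid; Conditional lower bound

## 1. Introduction

A semi-obnoxious facility should be close to the customers it serves and far from the places it disturbs; see [2] for a survey. Plastria, Gordillo and Carrizosa [12] model this in the plane with two concentric disks. One covers the demand points, the other avoids a family of repelling polygons, and the difference of the squared radii is maximized. Their method enumerates a finite set of candidates. They close by proposing ellipsoids and higher dimensions as extensions, and they expect the number of candidates to become prohibitive there.

A long list of candidates does not by itself make a problem hard. For balls the margin is a concave function of the center, so the list can be bypassed. Likewise, the largest ellipsoid in an intersection of $m$ halfspaces has about $d^2/2$ parameters, yet it is found in $O(m)$ time for fixed $d$ [4].

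We show that the ellipsoidal margin problem has no such shortcut, assuming the Strong Exponential Time Hypothesis (SETH). With repelling simplices in fixed dimension $d\ge3$, the best exponent for its decision version lies between

$$K(d)=\max\left\{\left\lfloor \frac{d^2}{4}\right\rfloor,\ \frac{d^2-5d+2}{2}\right\}\qquad\text{and}\qquad D=\frac{d^2+3d+2}{2}.$$

Thus the exponent $D$ of plain enumeration can be lowered by at most $4d$.

We know of no earlier lower bound of this kind for empty or separating ellipsoids. Our results compare with the closest work as follows.

- Dwyer and Eddy [8] treat empty ellipsoids among *points* by lifting to a convex hull problem. The same idea solves our problem for repelling points with exponent $\lfloor D/2\rfloor$ when the optimum is finite and positive. This is smaller than $K(d)$ for $d\ge13$. Under SETH, replacing points by regions, the distinctive feature of [12], therefore doubles the exponent asymptotically.
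- Large ellipsoids among *convex obstacles* are computed in motion planning by local methods such as that of Deits and Tedrake [6]. Our lower bound also applies to finding the largest one exactly.
- Known lower bounds for other empty shapes, such as boxes [9], have exponents linear in the dimension. Ours is quadratic and has the correct leading coefficient.
- The largest empty annulus problem [7] leaves open which points lie inside the annulus. Here the two classes are given, and the difficulty lies entirely in the shape.

The reduction stores truth assignments as residues modulo primes. This device goes back to Stockmeyer and Meyer [13], and Chinese remaindering was used for geometric lower bounds under SETH by Chen [5]. We claim no novelty for the arithmetic step. The contribution is geometric: a bounded number of obstacles leaves a family of nearly optimal ellipsoids with $d^2/2-O(d)$ parameters, and further small disjoint obstacles can test these parameters jointly.

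Section 2 states the model. Section 3 derives conditions satisfied by nearly optimal ellipsoids, and Section 4 uses them to build hard instances and to bound the complexity. Section 5 gives an unconditional example with many optimal solutions.

## 2. The model

### 2.1. The basic aim

Let $G_+$ be a set of $n\ge1$ demand points in $\mathbb R^d$, and let $G_-$ be a family of $m$ closed repelling simplices that contain no demand point. The simplices may have any dimension unless stated otherwise. The dimension $d\ge2$ is fixed throughout.

A *solution* consists of a location $x_0\in\mathbb R^d$ and a symmetric positive definite matrix $Q$ with $\det Q=1$. Distances are measured by $\|z\|_Q=(z^\top Qz)^{1/2}$. One may think of an emitter whose directional pattern is chosen together with its site.

### 2.2. The optimization problem

Put

$$r_+=\max_{a\in G_+}\|a-x_0\|_Q,\qquad r_-=\min_{S\in G_-}\min_{z\in S}\|z-x_0\|_Q .$$

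The problem is to find

$$f^*=\sup_{x_0,Q} f(x_0,Q),\qquad f(x_0,Q)=r_-^2-r_+^2. \tag{1}$$

Its *decision version* asks whether some solution has $f\ge\Delta$, for a given rational $\Delta>0$.

For $d=2$ and $Q=I$ this is the model of [12]. That paper does not specify a normalization for ellipsoids. We take $\det Q=1$ because in the plane $\pi f$ then remains the signed area of the annulus. For fixed $Q$, the function $f$ is the minimum of the affine functions $x_0\mapsto\|z-x_0\|_Q^2-\|a-x_0\|_Q^2$, so it is concave.

For positive definite $P$, write

$$E(c,P)=\{z:(z-c)^\top P^{-1}(z-c)<1\}.$$

The volume of this ellipsoid is proportional to $\sqrt{\det P}$, and its support function is $y\mapsto y^\top c+\sqrt{y^\top Py}$. It is *empty* if it meets no member of $G_-$.

**Remark 1.** Let $G_+=\{0\}$. A solution with $f\ge\Delta>0$ gives the empty ellipsoid $E(x_0,r_-^2Q^{-1})$, which contains $0$ and whose matrix has determinant at least $\Delta^d$. Conversely, if $E(0,P)$ is empty, then $x_0=0$ and $Q=(\det P)^{1/d}P^{-1}$ give $f\ge(\det P)^{1/d}$.

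We use SETH [10] in its usual form: for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.

## 3. Necessary conditions for near-optimality

Our instances are small perturbations of the unit sphere, controlled by a sufficiently small parameter $\eta>0$. Constants in $O(\cdot)$ depend only on $d$ and on the constants in the hypotheses. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $W$ consist of the unit vectors $e_i$ and $(3e_i\pm4e_j)/5$, $i<j$, and put

$$C=\{z:|w^\top z|\le1+\eta^2\ \text{ for all }w\in W\}.$$

**Definition 2.** The *cage* is the set $2C\setminus\operatorname{int}C$, cut into a bounded number of simplices by scaling a fixed rational triangulation. Let $y,w$ be orthogonal unit vectors and let $\gamma,h=O(1)$.

1. The *pin* at $y$ is the point $y$.
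2. The *plate* at $y$ is a simplex in the hyperplane $\{z:y^\top z=1\}$.
3. The *ridge* $R(y,w,\gamma,h)$ is a simplex in the flat $\{z:y^\top z=1-\eta^4h^2/2,\ w^\top z=\eta^2\gamma\}$.

In the last two cases the simplex is regular, spans its flat, has circumradius $\eta$, and is centered at the point of the flat nearest to the origin. If the flat is a point, the simplex is that point.

Pins, plates and ridges lie within $O(\eta)$ of $y$. Their points have norm at most $(1+\eta^2+O(\eta^4))^{1/2}$, so they are at distance at least $\eta^2/3$ from the cage.

We call $E(c,P)$ *round* if $c=O(\eta^2)$ and $P-I=O(\eta^2)$.

**Theorem 3.** *If $E(c,P)\subset C$ and $\det P\ge1-\eta^2$, then $E(c,P)$ is round.*

**Proof.** For $w\in W$ we have $|w^\top c|+\sqrt{w^\top Pw}\le1+\eta^2$, and hence $w^\top Pw\le1+3\eta^2$. The arithmetic–geometric mean inequality gives $\operatorname{tr}P\ge d(1-\eta^2)$. Taking $w=e_i$, we obtain first $P_{ii}=1+O(\eta^2)$ and then $c_i=O(\eta^2)$. The remaining vectors give $9P_{ii}+16P_{jj}+24|P_{ij}|\le25(1+3\eta^2)$, so $P_{ij}=O(\eta^2)$. □

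The next result says that, for an ellipsoid almost tangent to the hyperplane $y^\top z=1$, a ridge excludes an interval of values of $w^\top Py$.

**Theorem 4.** *Let $E(c,P)$ be round.*

1. *It misses the plate at $y$ if and only if $y^\top c+\sqrt{y^\top Py}\le1$.*
2. *Suppose that $c=O(\eta^5)$ and $y^\top Py=1+O(\eta^5)$, and write $w^\top Py=\eta^2\xi$. Then the minimum of $(z-c)^\top P^{-1}(z-c)$ over $R(y,w,\gamma,h)$ is*
$$1+\eta^4\big((\xi-\gamma)^2-h^2\big)+O(\eta^5).$$

**Proof.** Write the flat as $F^\top z=b$, where $F$ has the single column $y$ or the two columns $y,w$. Put $\Gamma=F^\top PF$ and $\zeta=b-F^\top c$. The minimum over the flat is $\zeta^\top\Gamma^{-1}\zeta$, attained at $c+PF\Gamma^{-1}\zeta=y+O(\eta^2)$. Unless the flat is a point, the simplex has inradius at least $\eta/d$ and center $y+O(\eta^2)$. In either case it contains the minimizer.

For a plate the minimum is $(1-y^\top c)^2/y^\top Py$, which proves part 1. For a ridge it is

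$$\frac{\zeta_1^2}{\Gamma_{11}}+\frac{(\zeta_2-\Gamma_{12}\zeta_1/\Gamma_{11})^2}{\Gamma_{22}-\Gamma_{12}^2/\Gamma_{11}}
=1-\eta^4h^2+O(\eta^5)+\frac{(\eta^2(\gamma-\xi)+O(\eta^5))^2}{1+O(\eta^2)} .$$

Since $\xi=O(1)$, part 2 follows. □

Now let $Y$ and $Z$ be sets of boundedly many unit vectors. Place plates at $\pm y$ for $y\in Y$, and pins at $\pm z$ for $z\in Z$. The *slacks* of $P$ are

$$\sigma_y=1-y^\top Py,\qquad \tau_z=z^\top P^{-1}z-1 .$$

**Theorem 5.** *Let $\lambda_y,\lambda_z$ be weights lying between two positive constants, with $\sum_Y\lambda_yyy^\top+\sum_Z\lambda_zzz^\top\succeq I$. Suppose that a round ellipsoid $E(c,P)$ misses the plates and pins, and put*

$$\Sigma=\sum_Y\lambda_y\sigma_y+\sum_Z\lambda_z\tau_z .$$

*Then $\Sigma\ge0$, and $c$ and all the slacks are $O(\Sigma)$.*

**Proof.** The plates at $\pm y$ give $\sqrt{y^\top Py}\le1-|y^\top c|$, so $\sigma_y\ge|y^\top c|$. The pins at $\pm z$ give

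$$\tau_z\ge2|z^\top P^{-1}c|-c^\top P^{-1}c\ge|z^\top c|-O(\eta^2|c|).$$

Every unit vector $y$ satisfies $|c|\,|y^\top c|\ge(y^\top c)^2$. Summing with the weights therefore gives $\Sigma\ge|c|-O(\eta^2|c|)\ge|c|/2$. Hence every slack is at least $-O(\Sigma)$. As their weighted sum is $\Sigma$, every slack is also at most $O(\Sigma)$. □

## 4. A construction of hard instances

To use ridges we need a large family of nearly optimal ellipsoids, all almost tangent to a whole curve of hyperplanes.

**Definition 6.** A *frame of rank $K$* consists of the following data:

- a $K$-dimensional space $T$ of symmetric $d\times d$ matrices;
- polynomial maps $u,v:\mathbb R\to\mathbb R^d$, where $v(t)$ is the image of $(1,t,\dots,t^{d_1-1})$ under an injective linear map, for some $d_1\ge2$;
- for each small $\eta$, sets $Y,Z$ with their plates and pins as above, and unit vectors $y(t)=v(t)/|v(t)|+O(\eta)$.

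The data must satisfy four conditions. All estimates are uniform in $t$.

**(F1)** We have $v(t)^\top Xv(t)=0$ for all $X\in T$ and all $t$. Moreover, $T$ has a basis $B_1,\dots,B_K$ for which the polynomials $b_k(s,t)=u(s)^\top B_kv(t)$ are linearly independent and have rational coefficients.

**(F2)** The plates and pins lie within $O(\eta)$ of pairwise distinct unit vectors that do not depend on $\eta$. We call these vectors *anchors*.

**(F3)** For each $X\in T$ with $\|X\|\le1$ there is a matrix $P=I+\eta^2X+O(\eta^3)$ such that $\det P=1+O(\eta^5)$, all slacks are $O(\eta^5)$, and $y(t)^\top Py(t)=1$ for all $t$.

**(F4)** If $E(c,P)\subset C$ misses the plates and pins and $\det P\ge1-O(\eta^5)$, then for some $X\in T$,

$$c=O(\eta^5),\qquad y(t)^\top Py(t)=1+O(\eta^5),\qquad P=I+\eta^2X+O(\eta^3). \tag{2}$$

By Theorem 3, the ellipsoid in (F4) is round, and $\|X\|\le\rho$ for an integer $\rho$ that depends only on $d$. We construct two frames. The first has the larger rank for $d\le9$, and the second for $d\ge10$.

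### 4.1. Case 1: a frame from two blocks

**Theorem 7.** *For $d\ge3$ there is a frame of rank $\lfloor d^2/4\rfloor$.*

**Proof.** Split the coordinates into the first $d_1=\lceil d/2\rceil$ and the last $d_2=\lfloor d/2\rfloor$. Denote the two diagonal blocks of a matrix $M$ by $M'$ and $M''$. Let $T=\{X:X'=0,\ X''=0\}$ and

$$v(t)=(1,t,\dots,t^{d_1-1},0,\dots,0),\qquad u(s)=(0,\dots,0,1,s,\dots,s^{d_2-1}).$$

Put $y(t)=v(t)/|v(t)|$. Let $Y$ and $Z$ consist of the vectors of $W$ supported in the first and in the second block, respectively. Then (F2) holds, and (F1) holds with the $b_k$ distinct monomials.

If $X\in T$ has upper right block $A$, take

$$P=\begin{pmatrix}I&\eta^2A\\ \eta^2A^\top&I+\eta^4A^\top A\end{pmatrix}.$$

Then $\det P=1$, $P'=I$ and $(P^{-1})''=I$, which proves (F3).

For (F4), give weight $1/(2d)$ to each vector $(3e_i\pm4e_j)/5$ in $Y\cup Z$. Together these contribute a diagonal matrix with entries less than $1$. Choose the weights of the $e_i$ so that the total is $I$. Then

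$$\Sigma=\operatorname{tr}(I-P')+\operatorname{tr}\big((P^{-1})''-I\big).$$

The slacks determine the entries of these two matrices linearly, so both matrices are $O(\Sigma)$ by Theorem 5. Schur's formula $\det P=\det P'/\det (P^{-1})''$ now gives $-\log\det P=\Sigma+O(\Sigma^2)$. Since $0\le\Sigma=O(\eta^2)$, it follows that $\Sigma=O(\eta^5)$. Hence $c=O(\eta^5)$ and $P'=I+O(\eta^5)$. Finally, $P^{-1}=2I-P+O(\eta^4)$ gives $P''=I+O(\eta^4)$, and (2) follows. □

### 4.2. Case 2: a frame from orthogonal polynomials

The first frame fixes about half the entries of $P$. The second imposes only $3d-1$ conditions. It rests on the expansion

$$2\log\det P=\operatorname{tr}P-\operatorname{tr}P^{-1}+O(\|P-I\|^3).$$

Plates bound the first trace from above and pins bound the second from below, so a nearly maximal volume makes both kinds nearly active. We tilt the plates and the pins in opposite senses so that many ellipsoids can touch them all.

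**Theorem 8.** *For $d\ge5$ there is a frame of rank $(d^2-5d+2)/2$.*

**Proof.** *The curve.* Give the polynomials of degree less than $d$ the inner product $\langle p,q\rangle=\sum_{j=1}^{2d-1}p(j)q(j)$. Let $p_1,\dots,p_d$ be the monic orthogonal polynomials, with $\deg p_i=i-1$. Put

$$q_1=p_d+p_1,\qquad q_d=p_d-\frac{\langle p_d,p_d\rangle}{\langle p_1,p_1\rangle}\,p_1,\qquad q_i=p_i\quad(1<i<d).$$

The $q_i$ form an orthogonal basis with rational coefficients. Let $u=v$ have the coordinates $q_i/\langle q_i,q_i\rangle^{1/2}$. Then $\sum_{j=1}^{2d-1}v(j)v(j)^\top=I$.

*The obstacles.* Let $J=e_2e_3^\top+e_3e_2^\top$ and define

$$v_\eta(t)=(I-\eta J)^{1/2}v(t),\qquad y(t)=\frac{v_\eta(t)}{|v_\eta(t)|},\qquad z_i=(I+\eta J)^{1/2}e_i .$$

The $z_i$ are unit vectors because $J$ has zero diagonal. Take $Y=\{y(1),\dots,y(2d-1)\}$ with weights $|v_\eta(j)|^2$, and $Z=\{z_1,\dots,z_d\}$ with weights $1$. Then

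$$\sum_Y\lambda_yyy^\top=I-\eta J,\qquad \sum_Zzz^\top=I+\eta J . \tag{3}$$

The anchors are $\pm v(j)/|v(j)|$ and $\pm e_i$. No two of the $v(j)$ are parallel. The polynomials $q_1,q_d$ have no common zero, and neither have $q_2=t-d$ and $q_3=(t-d)^2-d(d-1)/3$. So each $v(j)$ has at least two nonzero coordinates, and (F2) holds.

*The space $T$.* Define a linear map from the symmetric matrices to $\mathbb R^{3d-1}$ by

$$\Lambda_\eta H=\Big(\big(v_\eta(j)^\top Hv_\eta(j)\big)_{j=1}^{2d-1},\ \big(z_i^\top Hz_i\big)_{i=2}^{d},\ H_{23}\Big).$$

Then $\Lambda_\eta=\Lambda_0+O(\eta)$. Let $T=\ker\Lambda_0$.

We claim that $\Lambda_0$ is onto. Its last $d$ coordinates are $H_{22},\dots,H_{dd},H_{23}$. It therefore suffices to show that $q_1^2$ and the products $q_iq_k$ with $i<k$ and $(i,k)\ne(2,3)$ span all polynomials of degree at most $2d-2$. As $d\ge5$, their span contains

$$p_1p_k\ \ (1<k<d),\qquad p_2p_{d-1},\qquad p_kp_d\ \ (1<k<d),\qquad q_1q_d .$$

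These polynomials have degrees $1,2,\dots,2d-2$, and each sums to zero over $1,\dots,2d-1$. The polynomial $q_1^2$ has a positive sum, so it completes them to a basis. This proves the claim, and

$$\dim T=\binom{d+1}2-(3d-1)=\frac{d^2-5d+2}{2}.$$

For $X\in T$, the polynomial $v(t)^\top Xv(t)$ has degree at most $2d-2$ and has $2d-1$ zeros, so it vanishes. In the coordinates $X_{ik}/(\langle q_i,q_i\rangle\langle q_k,q_k\rangle)^{1/2}$, the space $T$ is defined by rational equations and the map $X\mapsto v(s)^\top Xv(t)$ is rational. This map is injective because the curve $v$ spans $\mathbb R^d$. Hence (F1) holds.

*Two identities.* Let $P=I+H$ with $H=O(\eta^2)$, so that $P^{-1}=I-H+H^2+O(\eta^6)$. By (3), the weighted slack sums over $Y$ and over $Z$ are

$$\Sigma_Y=-\operatorname{tr}H+2\eta H_{23},\qquad \Sigma_Z=-\operatorname{tr}H+\operatorname{tr}H^2-2\eta H_{23}+O(\eta^5).$$

Since $\log\det P=\operatorname{tr}H-\frac12\operatorname{tr}H^2+O(\eta^6)$, we obtain

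$$\Sigma_Y+\Sigma_Z=-2\log\det P+O(\eta^5), \tag{4}$$

$$\Sigma_Y-\Sigma_Z=4\eta H_{23}-\operatorname{tr}H^2+O(\eta^5). \tag{5}$$

*Condition (F3).* Let $X\in T$ with $\|X\|\le1$, and consider the linear system

$$\Lambda_\eta H=\Big(0,\ \big(\eta^4(X^2)_{ii}\big)_{i=2}^d,\ \tfrac14\eta^3\operatorname{tr}X^2\Big).$$

Both the right-hand side and $\Lambda_\eta(\eta^2X)$ are $O(\eta^3)$. For small $\eta$ the map $\Lambda_\eta$ has a uniformly bounded right inverse, so there is a solution $H=\eta^2X+O(\eta^3)$. It satisfies $H^2=\eta^4X^2+O(\eta^5)$.

The polynomial $v_\eta(t)^\top Hv_\eta(t)$ has $2d-1$ zeros and thus vanishes. So $y(t)^\top Py(t)=1$ for all $t$, and all the $\sigma_y$ are zero. For $i\ge2$,

$$\tau_{z_i}=-z_i^\top Hz_i+z_i^\top H^2z_i+O(\eta^6)=O(\eta^5).$$

The right-hand side of (5) is $O(\eta^5)$ by the choice of $H_{23}$, so $\tau_{z_1}=O(\eta^5)$ as well. Now (4) gives $\det P=1+O(\eta^5)$.

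*Condition (F4).* By (4) and Theorem 5, the center $c$ and all slacks are $O(\eta^5)$. The polynomial $v_\eta(t)^\top Hv_\eta(t)$ is then $O(\eta^5)$ at $t=1,\dots,2d-1$, so its coefficients are $O(\eta^5)$. Since $|v_\eta(t)|^2=\Omega((1+|t|)^{2d-2})$, we get $y(t)^\top Hy(t)=O(\eta^5)$ uniformly in $t$.

Moreover, $z_i^\top Hz_i=-\tau_{z_i}+O(\eta^4)=O(\eta^4)$, and (5) gives $H_{23}=O(\eta^3)$. Thus $\Lambda_\eta H=O(\eta^3)$, and so $\Lambda_0H=O(\eta^3)$. Hence $H$ is within $O(\eta^3)$ of $T$, which completes (2). □

### 4.3. Encoding a formula

Fix a frame of rank $K\ge2$. For an anchor $z$, the squared distance from $v(t)$ to the line $\mathbb Rz$ is a nonzero polynomial in $t$. Choose $t_0>0$ so that, for $t\ge t_0$, all these distances exceed a positive constant.

Next choose pairs of positive integers $(s_k,t_k)$, with $t_0<t_1<\dots<t_K$, such that the matrix $(b_l(s_k,t_k))$ is nonsingular. They can be chosen one at a time, since a nonzero polynomial cannot vanish at all positive integer pairs with large $t$. After a rational change of the basis $B_l$, we may assume that the $b_l$ have integer coefficients and that, for some positive integer $\nu$, the linear forms

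$$\ell_{s,t}(x)=\sum_{l=1}^K b_l(s,t)\,x_l\qquad\text{satisfy}\qquad \ell_{s_k,t_k}(x)=\nu x_k .$$

All these choices depend only on $d$.

Let $\Phi$ be a $\kappa$-CNF formula with $N$ variables and with distinct nonempty clauses. We regard $\kappa$ as fixed and $N$ as large. Asymptotic estimates in $N$ may depend on $\kappa$.

**Theorem 9.** *In time $2^{O(\sqrt N)}$ one can compute a power of two $U=2^{N/K+O(\sqrt N)}$ and, for each clause $\varphi$, positive integers $s_\varphi,t_\varphi\le2^{O(\sqrt N)}$ and a polynomial-time membership test for a set $\mathcal B_\varphi\subset\mathbb Z$, with the following properties.*

1. *The $t_\varphi$ are distinct and exceed $t_K$, and the forms $\ell_\varphi=\ell_{s_\varphi,t_\varphi}$ are nonzero.*
2. *If $\Phi$ is satisfiable, some $x\in\{0,\dots,U-1\}^K$ has $\ell_\varphi(x)\notin\mathcal B_\varphi$ for all $\varphi$.*
3. *If some $x\in\mathbb Z^K$ has $\ell_\varphi(x)\notin\mathcal B_\varphi$ for all $\varphi$, then $\Phi$ is satisfiable.*

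**Proof.** Let $g=\lceil\sqrt N\rceil$ and $r=\lceil N/(Kg)\rceil$. Divide the variables into $K$ blocks, each made of at most $r$ groups of at most $g$ variables. Give each group its own prime $p$ with $2^g<p<2^{g+1}$. For large $N$ there are enough such primes, they exceed $\nu$, and a sieve finds them. Put $U=2^{(g+1)r}$.

A vector $x\in\mathbb Z^K$ defines an assignment: a group in block $k$ with prime $p$ reads its values from the lowest bits of $x_k\bmod p$. By the Chinese remainder theorem, every assignment arises from some $x\in\{0,\dots,U-1\}^K$.

A clause $\varphi$ involves at most $\kappa$ groups. Choose $(s_\varphi,t_\varphi)$ so that, for each of these groups, with block $k$ and prime $p$,

$$(s_\varphi,t_\varphi)\equiv(s_k,t_k)\pmod p .$$

There are $O(N^\kappa)$ clauses, so adding multiples of the product of these primes makes the $t_\varphi$ distinct and larger than $t_K$ within the stated bound.

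For each group involved we now have $\ell_\varphi(x)\equiv\nu x_k\pmod p$, and $\nu$ is invertible modulo $p$. Thus $\ell_\varphi\neq0$, and the integer $\ell_\varphi(x)$ determines the values of all variables of $\varphi$. Let $\mathcal B_\varphi$ be the set of integers whose residues decode in this way to values that falsify $\varphi$. □

### 4.4. Placing the repelling regions

**Theorem 10.** *In time $2^{N/K+o(N)}$ one can construct a rational $\Delta>0$ and a family $G_-$, which includes the cage, of $m=2^{N/K+o(N)}$ full-dimensional simplices with pairwise disjoint interiors. All numbers are rationals with $O(\log m)$ bits, and the following hold.*

1. *If $\Phi$ is satisfiable, there is an empty ellipsoid $E(0,P)$ with $\det P\ge\Delta^d$.*
2. *If there is an empty ellipsoid $E(c,P)\subset C$ with $\det P\ge\Delta^d$, then $\Phi$ is satisfiable.*

**Proof.** Fix an integer $\beta\ge\sum_k\|B_k\|$ and put

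$$\eta=U^{-4},\qquad X(x)=\frac1{\beta U}\sum_kx_kB_k\quad(x\in\mathbb R^K).$$

Thus $\|X(x)\|\le1$ on $[0,U]^K$. We start with the cage and the plates and pins of the frame.

*The ridges.* Call the pairs $(s_k,t_k)$ and $(s_\varphi,t_\varphi)$ *probes*. Consider a probe $(s,t)$ with form $\ell=\ell_{s,t}$. Let $\hat y=v(t)/|v(t)|$, and let $\hat u$ be the component of $u(s)$ orthogonal to $\hat y$. By (F1), $\ell(x)=\beta U|v(t)|\,\hat u^\top X(x)\hat y$. Since $\ell\ne0$, we have $\hat u\ne0$. With $\hat w=\hat u/|\hat u|$ and $L=\beta U|v(t)||\hat u|$, this reads

$$\ell(x)=L\,\hat w^\top X(x)\hat y . \tag{6}$$

Here $U\le L\le U^{1+o(1)}$. The lower bound follows by taking $x=Ue_k$ for a nonzero coefficient of the integer form $\ell$.

Let $w$ be the normalized component of $\hat w$ orthogonal to $y(t)$, so that $w=\hat w+O(\eta)$. To *forbid* a pair $(\mu,\delta)$ for this probe means to add the ridge $R(y(t),w,\mu/L,\delta/L)$. Subject to $|\mu|\le(\rho+1)L$, we forbid

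- for each probe $(s_k,t_k)$, all pairs with $\mu\in\nu(\mathbb Z+\frac12)$ and $\delta=\nu(\frac12-\frac1U)$;
- for each probe $(s_\varphi,t_\varphi)$, all pairs with $\mu\in\mathcal B_\varphi$ and $\delta=\frac12$.

The number of ridges is between $\Omega(U)$ and $U^{1+o(1)}$.

Suppose that $E(c,P)$ satisfies (2) with $X=X(x)=O(1)$. By (6), $\eta^{-2}w^\top Py(t)=\ell(x)/L+O(\eta)$. By Theorem 4, the ellipsoid misses the ridge of $(\mu,\delta)$ if and only if

$$(\ell(x)-\mu)^2-\delta^2+\omega\ge0, \tag{7}$$

where the error term satisfies $|\omega|=O(\eta L^2)\le U^{-2+o(1)}$.

*Disjointness and rounding.* The vectors $v(t)$ of distinct probes are images, under a fixed injective linear map, of nonparallel integer vectors of length $U^{o(1)}$. So their directions $\hat y$ are at distance at least $U^{-o(1)}$ from one another. By the choice of $t_0$, they are also at distance at least $U^{-o(1)}$ from the anchors. These distances are much larger than $\eta$. Ridges of the same probe lie in parallel hyperplanes at least $\eta^2/L$ apart. With (F2), it follows that the pins, plates and ridges are at distance more than $\eta^3$ from one another and from the cage.

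Replace each of them by a full-dimensional simplex as follows. Add vertices at distance $\eta^7$ from its center, along an orthonormal basis of the directions normal to it. The resulting simplex contains a ball of radius $\Omega(\eta^7)$ about its centroid. Dilate it by the factor $1+\eta^7$ about the centroid, and round the coordinates of its vertices to multiples of $\eta^{15}$, with error $O(\eta^{15})$.

The dilation creates a margin of $\Omega(\eta^{14})$, so the final simplex contains the original obstacle. It also lies within distance $\eta^6$ of it, so disjointness is preserved. Its coordinates have $O(\log U)=O(\log m)$ bits. They are computed in time polynomial in $N$, since only arithmetic and square roots to that precision are needed. These simplices and the cage form $G_-$.

*Proof of part 1.* Take $x$ from part 2 of Theorem 9, and let $P$ be given by (F3) for $X(x)$. The quantity $(\ell(x)-\mu)^2-\delta^2$ is at least $1/U-1/U^2$ for the probes $(s_k,t_k)$, and at least $3/4$ for the other probes. By (7), $E(0,P)$ misses all the original ridges. It misses the cage because $\|P\|\le1+\eta^2+O(\eta^3)<(1+\eta^2)^2$.

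All slacks are $O(\eta^5)$. After $P$ is multiplied by a suitable factor $1-O(\eta^5)$, the ellipsoid therefore misses the plates and pins too. Multiplying by a further factor $1-\eta^5$ puts it at distance at least $\eta^5/3$ from all the original obstacles, so it is empty for $G_-$. The final matrix satisfies $(\det P)^{1/d}\ge1-\alpha\eta^5$, for an integer $\alpha$ that depends only on $d$. We define $\Delta=1-\alpha\eta^5$.

*Proof of part 2.* The ellipsoid misses all the original obstacles. By (F4) it satisfies (2) with $X=X(x)$ for some $x\in\mathbb R^K$, and $\|X\|\le\rho$. By (6), $|\ell(x)|\le\rho L$ for every probe. Thus the restriction on $|\mu|$ has removed no ridge with $|\mu-\ell(x)|\le\nu$.

Apply (7) to the probe $(s_k,t_k)$ with $\mu=\nu(\lfloor x_k\rfloor+\frac12)$. It shows that $x_k$ is within $2/U$ of an integer $\bar x_k$. The coefficients of $\ell_\varphi$ are at most $U^{o(1)}$ in absolute value, so $|\ell_\varphi(x)-\ell_\varphi(\bar x)|<1/4$. If $\ell_\varphi(\bar x)$ belonged to $\mathcal B_\varphi$, then (7) would fail for $\mu=\ell_\varphi(\bar x)$. By part 3 of Theorem 9, $\Phi$ is satisfiable. □

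### 4.5. Computational considerations

#### 4.5.1. The lower bound

**Theorem 11.** *Assume SETH, and fix $d\ge3$ and $\varepsilon>0$. Neither of the following problems can be solved in time $O(m^{K(d)-\varepsilon})$:*

1. *the decision version of (1) with one demand point;*
2. *deciding whether the convex hull of $G_-$ contains an empty ellipsoid $E(c,P)$ with $\det P$ at least a given rational.*

*This remains true when the $m$ repelling simplices are full-dimensional with pairwise disjoint interiors, and all input numbers are rationals with $O(\log m)$ bits.*

**Proof.** Theorems 7 and 8 provide a frame of rank $K=K(d)\ge2$. Apply Theorem 10 and take $G_+=\{0\}$. An empty ellipsoid that contains $0$, or that lies in the convex hull $2C$ of $G_-$, lies in $C$. By Remark 1 and Theorem 10, each of the two questions, with threshold $\Delta$ or $\Delta^d$ respectively, is equivalent to the satisfiability of $\Phi$.

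We may assume $\varepsilon\le1$. An algorithm with the stated running time would decide $\kappa$-SAT in time $2^{(1-\varepsilon/K)N+o(N)}$ for every $\kappa$, contrary to SETH. □

**Remark 12.** For a satisfiable formula there is a solution with $r_+=0$ and $r_-^2\ge\Delta$. For an unsatisfiable one, every solution with $r_->r_+$ has $r_-^2<\Delta$. The same instances are therefore hard for maximizing the width $r_--r_+$ or the volume of the shell. The construction needs precision inversely polynomial in $m$, so it says nothing about approximation within a fixed factor.

#### 4.5.2. Enumeration

The upper bounds follow from standard tools. We use two published results, both for a fixed number of variables.

- For $s$ polynomials of bounded degree on a fixed real variety of dimension $k$, the $O(s^k)$ sign vectors that occur can be listed in $O(s^{k+1})$ arithmetic operations [1].
- A polyhedron given by $s$ inequalities in $\mathbb R^k$, $k\ge4$, has $O(s^{\lfloor k/2\rfloor})$ vertices [11], and they can be listed in $O(s^{\lfloor k/2\rfloor})$ operations [3].

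**Theorem 13.** *Let $D=\binom{d+2}2$.*

1. *The decision version of (1) can be solved in $O((n+m)^D)$ arithmetic operations.*
2. *Suppose that $G_-$ consists of points and $0<f^*<\infty$. Then an optimal solution can be found with $O((n+m)^{\lfloor D/2\rfloor})$ arithmetic operations and one root extraction. The optimal set has $O((n+m)^{\lfloor D/2\rfloor})$ connected components.*

**Proof.** 1. We ask for $(x_0,Q,\theta)\in\mathbb R^D$ with $\det Q=1$ and $Q\succ0$ such that $\|a-x_0\|_Q^2\le\theta$ for each $a\in G_+$, and $\|z-x_0\|_Q^2\ge\theta+\Delta$ on each $S\in G_-$. Eliminate the quantifier over $z\in S$ once, treating $\Delta$ and the vertices of $S$ as parameters. The whole condition then depends on the signs of $O(n+m)$ polynomials of bounded degree. List the sign vectors on the variety $\det Q=1$, which has dimension $D-1$, and test each in $O(n+m)$ steps.

2. We linearize as in [8]. Let $\Pi\subset\mathbb R^D$ be the polyhedron of polynomials $\psi$ of degree at most two with $\psi\le0$ on $G_+$ and $\psi\ge1$ on $G_-$. Let $A_\psi$ be the matrix of the quadratic part of $\psi$.

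A solution with $f>0$ gives $\psi(z)=(\|z-x_0\|_Q^2-r_+^2)/f$, which lies in $\Pi$ and has $\det A_\psi=f^{-d}$. Conversely, if $\psi\in\Pi$ and $A_\psi\succ0$, then the minimizer of $\psi$ and the matrix $(\det A_\psi)^{-1/d}A_\psi$ form a solution with $f\ge(\det A_\psi)^{-1/d}$.

Since $f^*>0$, some $A_\psi$ with $\psi\in\Pi$ is positive definite. Then all of them are. Otherwise, along a segment in $\Pi$, the determinant would tend to zero through positive definite matrices, giving $f^*=\infty$.

Thus $1/f^*$ is the infimum over $\Pi$ of the positive concave function $(\det A_\psi)^{1/d}$. Such a function is nondecreasing along rays and constant along lines. After factoring out the lineality space of $\Pi$, its minimizers therefore form a nonempty union of faces, each containing a vertex. The optimal set of (1) is a continuous image of the set of minimizers. Both assertions follow by listing the vertices. □

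## 5. Illustrative examples

### 5.1. An instance with many optimal solutions

The following example needs no complexity hypothesis. It shows that a candidate set which meets every component of the optimal set may need $\Omega(m^{d(d-1)/2})$ elements. This applies in particular to the set of all solutions satisfying some necessary optimality conditions.

**Theorem 14.** *For $d\ge2$ and every integer $M\ge1$, there is an instance of (1) with one demand point and $d(d-1)M+O(1)$ repelling simplices, not all full-dimensional, whose optimal set has at least $(M+1)^{d(d-1)/2}$ connected components. Its optimal value is $1$.*

**Proof.** Let $G_+=\{0\}$, and take $\eta$ small in terms of $d$ and $M$. For each $k=1,\dots,d$, apply Definition 2 inside the subspace $\mathbb R^k$ spanned by $e_1,\dots,e_k$. Place there the plate at $e_k$ and the ridges

$$R(e_k,e_i,\gamma_j,h_i),\qquad \gamma_j=\frac{j+1/2}{dM},\quad h_i=\frac{i}{4d^2M}\qquad(1\le i<k,\ 0\le j<M).$$

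These obstacles are pairwise disjoint. Those with different $k$ lie near different vectors $e_k$, and those with the same $k$ differ in their $k$th or $i$th coordinate. Add their reflections in the origin, and the cage.

For every $z$ we have $\min_\pm\|\pm z-x_0\|_Q^2-\|x_0\|_Q^2\le\|z\|_Q^2$. By the symmetry of the obstacles, $f(x_0,Q)\le f(0,Q)$.

Suppose that $f(x_0,Q)\ge1$, and put $P=f(0,Q)\,Q^{-1}$. Then $E(0,P)$ is empty and $\det P\ge1$, so it is round by Theorem 3. Write $P=V\Theta V^\top$, where $V$ is upper triangular with unit diagonal and $\Theta$ is diagonal. Both factors are $I+O(\eta^2)$, and $V$ depends continuously on $Q$.

The section of $E(0,P)$ by $\mathbb R^k$ has the matrix $V_k\Theta_kV_k^\top$, formed from the leading $k\times k$ blocks. Its $(k,k)$ entry is $\Theta_{kk}$ and its $(i,k)$ entry is $\Theta_{kk}V_{ik}$. Part 1 of Theorem 4, applied in $\mathbb R^k$, gives $\Theta_{kk}\le1$. As $\det P\ge1$, we get $\Theta=I$ and $f(x_0,Q)=1$. Part 2 of the same theorem then gives

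$$\eta^{-2}V_{ik}\ne\gamma_j\qquad\text{for all }i<k\text{ and all }j. \tag{8}$$

Conversely, choose $\eta^{-2}V_{ik}\in\{0,\frac1{dM},\dots,\frac M{dM}\}$ independently for all $i<k$, and let $P=VV^\top$. Then $\det P=1$ and $\|P\|\le1+\eta^2$, so $E(0,P)$ misses the cage. It misses the plates because $\Theta=I$. It misses the ridges because $|\eta^{-2}V_{ik}-\gamma_j|\ge1/(2dM)>2h_i$.

By Remark 1, each choice gives an optimal solution. Any two of these solutions are separated in some coordinate by a value excluded in (8), so they lie in different components. □

### 5.2. Comparing the exponents

| $d$ | 3 | 4 | 6 | 10 | 13 | 20 |
|---|---|---|---|---|---|---|
| Simplices: upper bound on time | 10 | 15 | 28 | 66 | 105 | 231 |
| Simplices: lower bound on time, under SETH | 2 | 4 | 9 | 26 | 53 | 151 |
| Simplices: lower bound on optimal components | 3 | 6 | 15 | 45 | 78 | 190 |
| Points, $0<f^*<\infty$: upper bound on both | 5 | 7 | 14 | 33 | 52 | 115 |

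For $d\ge6$, regions can produce more optimal components than points can. For $d\ge13$ they also require more time, under SETH.

## 6. Conclusion and extensions

The expectation in [12] that ellipsoids in higher dimensions lead to very many candidates is correct. Under SETH, moreover, no exact method can do much better than enumeration when $d$ is large. With repelling simplices, the optimal exponent is $d^2/2+O(d)$, whereas $d^2/4+O(d)$ suffices for repelling points with a finite positive optimum. The difficulty is present with one demand point and a positive margin.

Several questions remain. The linear term of the exponent is not determined, and the gap is wide in low dimensions. In particular, we prove no lower bound on the running time in the plane. Our reduction uses obstacles of dimension at least $d-2$ in an essential way, so it would be of interest to know the exponent when all repelling regions are segments or polygons in $\mathbb R^d$.
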